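# A SHORT PROOF AND A CORRECTION OF THE OPTIMALITY THEOREM FOR SPARSE QUADRATIC DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sparse quadratic discriminant analysis (SQDA) of Li and Shao (2015) plugs thresholded estimators into the Bayes rule for two normal classes. Their main theorem asserts that its conditional misclassification rate approaches the Bayes rate, whether the distance between the classes is bounded or diverges. We treat both cases by one elementary expansion: the estimated discriminant is the true one, plus a scalar bias, plus a negligible remainder. For bounded distance, this proves the theorem in full and removes four of its conditions. For diverging distance, the theorem is false as printed, and we give an example in which the Bayes rate tends to 0 while the rate of the SQDA tends to 1/2. We prove this case under one additional condition, whose order cannot be relaxed. The printed conditions alone suffice once the cutoff of the rule is recentered.

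*Key words and phrases:* Bayes rate, classification, counterexample, high dimensionality, thresholding, unequal covariance matrices.

## 1. Introduction

An observation $x$ is drawn from $N_p(\mu_1,\Sigma_1)$ or $N_p(\mu_2,\Sigma_2)$, and its class is to be determined from a training sample whose size $n$ may be far below $p$. For $\Sigma_1=\Sigma_2$, Shao et al. (2011) obtained an asymptotically optimal linear rule by thresholding. Li and Shao (2015), hereafter LS, extended the method to unequal covariance matrices. Their Theorem 3 asserts that the resulting SQDA is asymptotically optimal when a distance $D_p$ between the classes (i) is bounded or (ii) diverges.

We know of no other proof of that theorem, but several works are close. Jiang, Wang, and Leng (2018) and Cai and Zhang (2021) obtained rates for rules that estimate the coefficients of the discriminant directly, assuming that the discriminant has a bounded density near zero. Feng (2026, Proposition 5.2) gave a general plug-in consistency result under a margin condition. Girard (2008) bounded the excess risk of Gaussian plug-in rules by the error in the log-likelihood ratio, and showed the importance of the constant part of that error for linear rules with well separated classes. Aoshima and Yata (2019) showed that quadratic scores concentrate at their means when the separation diverges, an idea we use in case (ii).

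This paper gives a short, self-contained argument for both cases. The development in LS has seven lemmas and an auxiliary theorem, including a central limit theorem for quadratic forms and convergence of inverse matrices in two $L_1$-type norms. We use none of them. First, a disagreement with the Bayes rule costs little where the discriminant is near zero, so no density bound is needed. Second, we keep the log-determinant together with a trace. Their sum is quadratic in $\Sigma_2-\Sigma_1$, so the inverses need only converge in spectral norm. Third, the sample mean is independent of the sample covariance matrices, which disposes of the unthresholded mean in a few lines.

The tools are standard: the excess risk identity (Devroye, Györfi, and Lugosi (1996, Theorem 2.2)), which Cai and Zhang (2021) also used in likelihood ratio form; the entrywise thresholding argument of Bickel and Levina (2008); and Taylor's formula for the log-determinant, used for example by Rothman et al. (2008).

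The argument proves part (i) at more than its stated strength. It also shows that **part (ii) is false as printed**, so for that part we prove a corrected statement.

Section 2 collects notation and two facts about the Bayes discriminant. Section 3 states the expansion and the optimality theorem, and Section 4 gives the counterexample. The proofs follow in a supplement.

## 2. Preliminary Results

We write $\|a\|$ for the Euclidean norm of a vector. For a matrix $A=(a_{ij})$, $\|A\|_2$ and $\|A\|_F$ are the spectral and Frobenius norms, $\|A\|_1=\max_i\sum_j|a_{ij}|$, and $\|A\|_G=\sum_{i,j}|a_{ij}|$. Recall that $\|ABA^*\|_F\le\|A\|_2\|B\|_F\|A^*\|_2$ for any three square matrices $A,B,A^*$, and that $\|A\|_2\le\|A\|_1$ for symmetric $A$. Put $\Omega_k=\Sigma_k^{-1}$ and

$$\delta=\mu_2-\mu_1,\quad \Delta=\Sigma_2-\Sigma_1,\quad \nabla=\Omega_2-\Omega_1=-\Omega_2\Delta\Omega_1,\quad \beta=\Omega_2\delta,$$

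$$D_p^2=\|\Delta\|_F^2+\|\delta\|^2,\qquad L^2=1+D_p^2,\qquad u=(n^{-1}\log p)^{1/2}.$$

The training sample $X$ consists of $n_k$ independent observations from class $k$, $k=1,2$, and is independent of $x$. Limits are taken as $n=n_1+n_2\to\infty$ and $p\to\infty$, with $n_1/n$ converging to a point of $(0,1)$. The letter $C$ denotes constants free of $n$ and $p$. The symbols $o_P$ and $O_P$ refer to the joint law of $(X,x)$, with $x$ from either class. Keeping the labels of LS, we assume throughout that

(C2) the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in a fixed interval $[m,M]$ with $m>0$;

(C5) $u\to0$.

Let $f_k$ be the density of class $k$ and let $y=x-\mu_1$. The Bayes rule chooses class 2 when

$$Q(x)=2\log\frac{f_1(x)}{f_2(x)}=y'\nabla y-2\beta'y+\delta'\beta+\log\frac{|\Sigma_2|}{|\Sigma_1|}\tag{2.1}$$

is negative. Its misclassification rate $R_B$ is the average of its two error probabilities. Denote the mean of $Q(x)$ by $\kappa_1$ under class 1 and by $-\kappa_2$ under class 2. For a symmetric matrix $A$ and a vector $b$, define

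$$W(A,b)=y'Ay-\operatorname{tr}(A\Sigma_1)-2b'y,\qquad \rho(A,b)=\|A\|_F+\|A\delta\|+\|b\|.$$

**Lemma 1.** (i) *Under either class, $|\mathrm E\,W(A,b)|\le2D_p\,\rho(A,b)$ and $\operatorname{Var}W(A,b)\le C\rho(A,b)^2$.*

(ii) *We have $Q(x)=W(\nabla,\beta)+\kappa_1$ and, with $\Omega(t)=(\Sigma_1+t\Delta)^{-1}$,*

$$\kappa_1=\delta'\beta+\operatorname{tr}(\nabla\Sigma_1)+\log\frac{|\Sigma_2|}{|\Sigma_1|}=\delta'\beta+\int_0^1t\operatorname{tr}\{(\Omega(t)\Delta)^2\}\,dt.\tag{2.2}$$

*Moreover, for $k=1,2$,*

$$\frac{\|\delta\|^2}{M}+\frac{\|\Delta\|_F^2}{2M^2}\le\kappa_k\le\frac{\|\delta\|^2}{m}+\frac{\|\Delta\|_F^2}{2m^2}.\tag{2.3}$$

## 3. Sparse Estimators and Optimality of the SQDA

Write $\Sigma_k=(\sigma_{kij})$. For fixed $g,h,\eta\in[0,1)$, and with $0^0=0$, the sparsity measures of LS are

$$d_p=\sum_j|\delta_j|^{2g},\qquad c_p=\max_{k,i}\sum_j|\sigma_{kij}|^h,\qquad c_{1p}=\sum_{i,j}|\Delta_{ij}|^\eta.$$

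Let $t_n=M_0u^{2\alpha}$ with $M_0>0$ and $\alpha\in(0,1/2)$, so that $u/t_n\to0$. With $v_p=\max_k\|\Omega_k\|_1$, put

$$b_n=d_pt_n^{2(1-g)},\quad a_n=c_pu^{1-h},\quad a_{1n}=c_{1p}u^{1-\eta},\quad \tau_n=c_{1p}c_pv_p^3u^{1-\max\{h,\eta\}}.$$

Let $\bar x_k$ and $S_k=(s_{kij})$ be the maximum likelihood estimators of $\mu_k$ and $\Sigma_k$. The estimator $\hat\delta$ is $\bar x_2-\bar x_1$ with every component of absolute value at most $t_n$ set to zero. The estimators $\hat\Sigma_k=(\hat\sigma_{kij})$ are formed in two steps:

1. Whenever $|s_{1ij}-s_{2ij}|\le M_1u$, both entries are replaced by the pooled value $(n_1s_{1ij}+n_2s_{2ij})/n$.
2. Off-diagonal entries of absolute value at most $M_2u$ are then set to zero.

A hat on any other quantity means that $\mu_1,\delta,\Sigma_1,\Sigma_2$ are replaced by $\bar x_1,\hat\delta,\hat\Sigma_1,\hat\Sigma_2$. The SQDA chooses class 2 when $\hat Q(x)<0$, and may be defined arbitrarily if some $\hat\Sigma_k$ is not positive definite. Its misclassification rate given $X$ is $R_{\rm SQDA}(X)$.

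LS do not specify $M_1$ and $M_2$. Their covariance bounds follow Theorem 1 of Bickel and Levina (2008), which requires a sufficiently large threshold constant. We make this explicit by taking $M_1,M_2\ge2K+1$, with $K$ as in the next lemma.

**Lemma 2.** *Let $\mathcal E$ be the event that all entries of $\bar x_k-\mu_k$ and $S_k-\Sigma_k$, $k=1,2$, are at most $Ku$ in absolute value. For a constant $K$ depending only on $M$ and $\lim n_1/n$, $P(\mathcal E)\to1$. On $\mathcal E$, for large $n$,*

$$\begin{gathered}|\hat\delta_j-\delta_j|\le C\min\{t_n,|\delta_j|\},\qquad |\hat\Delta_{ij}-\Delta_{ij}|\le C\min\{u,|\Delta_{ij}|\},\\ |\hat\sigma_{kij}-\sigma_{kij}|\le C\min\{u,\max_l|\sigma_{lij}|\},\end{gathered}\tag{3.1}$$

*and consequently*

$$\begin{gathered}\|\hat\delta-\delta\|^2\le Cb_n,\qquad \|\hat\Delta-\Delta\|_F^2\le Ca_{1n},\qquad \|\hat\Sigma_k-\Sigma_k\|_1\le Ca_n,\\ \|\hat\Delta\|_G\le C\|\Delta\|_G\le Cc_{1p}.\end{gathered}\tag{3.2}$$

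The only part of $\hat Q-Q$ that can matter is the scalar

$$\zeta_n=\operatorname{tr}\{\hat\nabla(\Sigma_1-\hat\Sigma_1)\}=-\operatorname{tr}(\hat\Delta H),\qquad H=\hat\Omega_1(\Sigma_1-\hat\Sigma_1)\hat\Omega_2.\tag{3.3}$$

**Lemma 3.** *If $a_n\to0$ and $\max\{b_n,a_{1n}\}/L^2\to0$, then*

$$\hat Q(x)=Q(x)+\zeta_n+o_P(L^2).$$

*On $\mathcal E$, for large $n$, $|\zeta_n|\le Ca_n\|\Delta\|_G$.*

Theorem 3 of LS makes two further standing assumptions: (C1), that the components of $\mu_k$ are bounded, and (C3), that $\liminf D_p\ge m$. It asserts that

$$R_{\rm SQDA}(X)-R_B\xrightarrow{P}0\tag{3.4}$$

in two cases. In its part (i), $D_p$ is bounded, $Q(x)$ has a uniformly bounded density under class 1 (their (C4)), and $\max\{\sqrt{b_n},a_n,\tau_n,\sqrt{c_pq_n/n}\}\to0$. Here $q_n$ counts the $|\delta_j|$ that exceed a fixed fraction of $t_n$. In its part (ii),

$$D_p\to\infty,\qquad a_n\to0,\qquad \max\{b_n,a_{1n}\}/D_p^2\to0.\tag{3.5}$$

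**Theorem 1.** *Assume* (C2) *and* (C5).

(i) *If $D_p$ is bounded and $\max\{b_n,a_n,\tau_n\}\to0$, then* (3.4) *holds.*

(ii) *Under* (3.5), *$R_B\to0$, and* (3.4) *holds provided that*

$$a_n\|\Delta\|_G/D_p^2\to0.\tag{3.6}$$

*More precisely, under* (3.5), *conclusion* (3.4) *holds if*

$$P(-\kappa_1+\epsilon D_p^2\le\zeta_n\le\kappa_2-\epsilon D_p^2)\to1\tag{3.7}$$

*for some $\epsilon>0$, and only if* (3.7) *holds for every $\epsilon<0$.*

(iii) *Set aside one training observation $x_k^*$ from each class, compute $\hat Q$ from the others, and choose class 2 when $\hat Q(x)<\{\hat Q(x_1^*)+\hat Q(x_2^*)\}/2$. This rule satisfies* (3.4) *under* (3.5) *alone.*

(1) *Bounded $D_p$.*

Theorem 1(i) contains part (i) of the theorem of LS. It does not need (C1), (C3), (C4), or $c_pq_n/n\to0$.

(2) *Cases in which the printed part* (ii) *is valid.*

Under (3.5), each of the following implies (3.4) for the unmodified SQDA.

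- *$\tau_n=o(D_p^2)$*, and in particular the condition $\tau_n\to0$, which is (S3) of LS. The proof of Theorem 1(i) shows that $a_n\|\Delta\|_G\le C\tau_n$, so (3.6) holds.
- *$a_n^2=O(u)$.* Hölder's inequality gives $\|\Delta\|_G^{2-\eta}\le c_{1p}\|\Delta\|_F^{2-2\eta}$. Hence $(a_n\|\Delta\|_G/D_p^2)^{2-\eta}\le a_n^{2-\eta}c_{1p}/D_p^2\le Ca_{1n}/D_p^2\to0$.
- *$v_p$ is bounded.* On $\mathcal E$, the Neumann series gives $\|\hat\Omega_k\|_1\le v_p/(1-Ca_nv_p)\le C$. By (3.1), the entries of $H$ are then $O(u)$. Thus $|\zeta_n|\le Cuc_{1p}\le Ca_{1n}=o(D_p^2)$, and (2.3) gives (3.7) for a small $\epsilon>0$.

## 4. A Counterexample

Thresholding can erase many small covariances of the same sign. The resulting error is small in spectral norm, yet it can shift $\hat Q$ by more than the gap between the classes.

Take $p=n^2$, $\ell=\lfloor n^{2/5}\rfloor$, and $\theta=\ell u$, so that $\theta\to0$. In $\mathbb R^{\ell+1}$, let $v=(1,0,\dots,0)'$ and $w=\ell^{-1/2}(0,1,\dots,1)'$, and define

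$$G_0=I+\tfrac12(vw'+wv'),\qquad G_1=G_0+\theta ww',\qquad G_2=G_1+\tfrac{\theta}{9}vv'.$$

Let $\Sigma_k$ be block diagonal, with $\ell$ copies of $G_k$ followed by an identity matrix. Take $\mu_1=\mu_2=0$ and $g=h=\eta=0$.

**Theorem 2.** *This model satisfies* (C1)–(C3), (C5), *and* (3.5). *For every choice of $M_0$, $\alpha$, and $M_1,M_2\ge2K+1$,*

$$R_B\to0\qquad\text{and}\qquad R_{\rm SQDA}(X)\xrightarrow{P}\tfrac12.$$

*Moreover, $a_n\|\Delta\|_G/D_p^2\to9$.*

Thus Theorem 3(ii) of LS needs a further condition, and (3.6) cannot be weakened to boundedness of the ratio.

## Supplement: Proofs

**Proof of Lemma 1.** (i) The mean of $W(A,b)$ is 0 under class 1 and $\operatorname{tr}(A\Delta)+\delta'A\delta-2b'\delta$ under class 2. Under class $k$, $y$ is normal with mean $\nu\in\{0,\delta\}$, so the variance is

$$2\operatorname{tr}\{(A\Sigma_k)^2\}+4(A\nu-b)'\Sigma_k(A\nu-b).$$

Both bounds follow from the Cauchy–Schwarz inequality and (C2).

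(ii) Taking the class 1 mean in (2.1) gives the first equality in (2.2), and hence $Q=W(\nabla,\beta)+\kappa_1$. The function $\phi(t)=\log|\Sigma_1+t\Delta|$ satisfies

$$\phi'(1)=\operatorname{tr}(\Omega_2\Delta)=-\operatorname{tr}(\nabla\Sigma_1),\qquad \phi''(t)=-\operatorname{tr}\{(\Omega(t)\Delta)^2\}.$$

The second equality in (2.2) is therefore the identity $\phi(1)-\phi(0)-\phi'(1)=-\int_0^1t\phi''(t)\,dt$. The trace in the integrand equals $\|\Omega(t)^{1/2}\Delta\Omega(t)^{1/2}\|_F^2$, which lies between $\|\Delta\|_F^2/M^2$ and $\|\Delta\|_F^2/m^2$. This gives (2.3) for $k=1$. Exchanging the classes turns $Q$ into $-Q$ and gives it for $k=2$. ∎

**Proof of Lemma 2.** For a fixed vector $z$, $n_kz'S_kz$ is distributed as $(z'\Sigma_kz)\chi^2_{n_k-1}$. Also $4s_{kij}=z_+'S_kz_+-z_-'S_kz_-$, where $z_\pm$ are the sum and difference of the $i$th and $j$th coordinate vectors. We use the tail bounds

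$$P(|N(0,1)|>t)\le2e^{-t^2/2}\quad(t>0),\qquad P(|\chi_N^2/N-1|>t)\le2e^{-Nt^2/8}\quad(0<t<1)$$

(Wainwright (2019, Chapter 2)). For a large $K$ and all large $n$, they show that each of the $2p+2p^2$ inequalities defining $\mathcal E$ fails with probability at most $4p^{-3}$. Hence $P(\mathcal E)\to1$.

Now work on $\mathcal E$ with $n$ large. Pooling moves an entry by at most $M_1u$, and thresholding moves it by at most $M_2u$, or $t_n$ for the means. So the three errors in (3.1) are at most $Ct_n$, $Cu$, and $Cu$. To complete (3.1), it suffices to see that small parameters are estimated by zero.

- If $|\delta_j|\le t_n/2$, then $|\bar x_{2j}-\bar x_{1j}|\le t_n/2+2Ku\le t_n$, so $\hat\delta_j=0$.
- If $|\Delta_{ij}|\le u$, then $|s_{1ij}-s_{2ij}|\le(2K+1)u$. The entries are pooled, so $\hat\Delta_{ij}=0$.
- If $\max_l|\sigma_{lij}|\le u$, then $i\ne j$ because $u<m$. Both sample entries, and their pooled value, are at most $(K+1)u$ in absolute value. So $\hat\sigma_{1ij}=\hat\sigma_{2ij}=0$.

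The first line of (3.2) follows by summation, using $\min\{a,b\}\le a^{1-s}b^s$ with $s=g,\eta,h$, and $u\le1$. The second follows from $|\hat\Delta_{ij}|\le C|\Delta_{ij}|$ and $|\Delta_{ij}|\le M$. ∎

**Proof of Lemma 3.** Deterministic bounds below hold on $\mathcal E$ for large $n$. By (3.2), $\hat\Sigma_1+t\hat\Delta$ is within $Ca_n$ of $\Sigma_1+t\Delta$ in spectral norm, uniformly in $t\in[0,1]$. It is therefore positive definite, with $\|\hat\Omega(t)\|_2\le2/m$ and $\|\hat\Omega(t)-\Omega(t)\|_2\le Ca_n$. Replacing one factor at a time in $\nabla=-\Omega_2\Delta\Omega_1$, $\nabla\delta=(\Omega_2-\Omega_1)\delta$, $\beta=\Omega_2\delta$, and $\Omega(t)\Delta$, we get

$$\rho(\hat\nabla-\nabla,\hat\beta-\beta)+\sup_t\|\hat\Omega(t)\hat\Delta-\Omega(t)\Delta\|_F\le C\big(a_nD_p+\sqrt{a_{1n}}+\sqrt{b_n}\big)=o(L).\tag{S.1}$$

The same products show that $\rho(\nabla,\beta)$ and $\sup_t\|\Omega(t)\Delta\|_F$ are at most $CD_p$.

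Put $\xi=\bar x_1-\mu_1$. Substituting $x-\bar x_1=y-\xi$ in $\hat Q$, and using the first form of (2.2), gives the identity

$$\hat Q-Q-\zeta_n=W(\hat\nabla-\nabla,\hat\beta-\beta)+(\hat\kappa_1-\kappa_1)+\xi'\hat\nabla\xi+2\hat\beta'\xi-2\xi'\hat\nabla y.$$

The first term on the right is $o_P(L^2)$ by (S.1) and Lemma 1(i), applied given $X$. In the second form of (2.2), each term is a product of two factors of norm $O(L)$, and estimation changes each factor by $o(L)$. Hence $\hat\kappa_1-\kappa_1=o(L^2)$.

For the other three terms, note that $\xi\sim N_p(0,\Sigma_1/n_1)$ is independent of $(S_1,S_2,x)$. Given these, each component of $\hat\Omega_k\xi$ is centered normal with variance at most $M\|\hat\Omega_k\|_2^2/n_1$. The largest absolute component is thus $O_P(u)$. Since every nonzero $|\hat\delta_j|$ exceeds $t_n$, we have $\sum_j|\hat\delta_j|\le\|\hat\delta\|^2/t_n$. Therefore

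$$\xi'\hat\nabla\xi=-(\hat\Omega_2\xi)'\hat\Delta(\hat\Omega_1\xi)=O_P(u^2)\|\hat\Delta\|_G=O_P(a_{1n})=o_P(L^2),$$

$$\hat\beta'\xi=\hat\delta'(\hat\Omega_2\xi)=O_P(u/t_n)\|\hat\delta\|^2=o_P(L^2).$$

Finally, $\xi'\hat\nabla y=O_P(n^{-1/2})\|\hat\nabla y\|=o_P(L)$, because $\mathrm E(\|\hat\nabla y\|^2\mid X)\le M\|\hat\nabla\|_F^2+\|\hat\nabla\delta\|^2\le CL^2$. This proves the expansion.

By (3.2) and (3.3), $|\zeta_n|\le\|\hat\Delta\|_G\|H\|_2\le Ca_n\|\Delta\|_G$. ∎

**Proof of Theorem 1.** (i) We have $c_p\ge m^h$, $v_p\ge1/M$, and eventually $u\le1$. Hence $a_{1n}\le C\tau_n$ and $a_n\|\Delta\|_G\le Ca_nc_{1p}\le C\tau_n$. Since $L$ is bounded, Lemma 3 gives $\hat Q-Q=o_P(1)$.

Let $f=(f_1+f_2)/2$, and let $V$ be the set where the SQDA and the Bayes rule disagree. On $V$ we have $|Q|\le|\hat Q-Q|$. As $f_1/f_2=e^{Q/2}$,

$$0\le R_{\rm SQDA}(X)-R_B=\frac12\int_V|f_1-f_2|=\int_V|\tanh(Q/4)|\,f\le\int\min\{1,|\hat Q-Q|\}\,f.$$

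The expectation of the right side tends to 0 by bounded convergence, which proves (3.4).

(ii) By Lemma 1, $\operatorname{Var}Q\le CD_p^2$ under either class, and $\kappa_1,\kappa_2$ are of exact order $D_p^2$. Chebyshev's inequality gives $R_B\to0$ and, with Lemma 3,

$$\hat Q(x)=\begin{cases}\zeta_n+\kappa_1+o_P(D_p^2)&\text{under class 1},\\ \zeta_n-\kappa_2+o_P(D_p^2)&\text{under class 2}.\end{cases}\tag{S.2}$$

Since $0\le R_{\rm SQDA}(X)\le1$, (3.4) holds exactly when both unconditional error probabilities tend to 0. By (S.2), they do so if (3.7) holds for some $\epsilon>0$. This covers (3.6), under which $\zeta_n=o_P(D_p^2)$.

Conversely, suppose that (3.7) fails for some $\epsilon<0$. Along a subsequence, one of the events $\zeta_n+\kappa_1<-|\epsilon|D_p^2$ and $\zeta_n-\kappa_2>|\epsilon|D_p^2$ has probability bounded away from 0. By (S.2), so does the corresponding error.

(iii) Apply (S.2) to $x$, $x_1^*$, and $x_2^*$. The bias $\zeta_n$ cancels, leaving

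$$\hat Q(x)-\tfrac12\{\hat Q(x_1^*)+\hat Q(x_2^*)\}=\pm\tfrac12(\kappa_1+\kappa_2)+o_P(D_p^2),$$

with the plus sign under class 1 and the minus sign under class 2. Both error probabilities tend to 0. ∎

**Proof of Theorem 2.** The eigenvalues of $G_0$ are $1/2$, $1$, and $3/2$, so (C2) holds for large $n$ with $m=1/2$ and $M=2$. Also,

$$b_n=0,\quad a_n=(\ell+1)u\to0,\quad a_{1n}=\theta\to0,\quad \|\Delta\|_G=\frac{\ell\theta}{9},\quad D_p^2=\frac{\ell\theta^2}{81}\asymp n^{1/5}\log n.$$

This verifies the conditions and the limit 9. Theorem 1(ii) gives $R_B\to0$.

We compute $\zeta_n$ on $\mathcal E$. All bounds are uniform over the $\ell$ blocks. By the proof of Lemma 2, entries of absolute value at most $u$ in both classes are estimated by zero. So $\hat\Sigma_k$ is block diagonal. Within a block $\hat G_k$, the off-diagonal entries outside the first row and column also vanish, since their true value is $\theta/\ell=u$.

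Thus $\hat G_1-G_0$ has at most $3\ell+1$ nonzero entries, each $O(u)$ by (3.1), and $\|\hat G_1-G_0\|_F\le C\sqrt\ell\,u=o(\theta)$. Together with (3.2), this gives, in spectral norm,

$$G_1-\hat G_1=\theta ww'+o(\theta),\qquad \hat G_k^{-1}=G_0^{-1}+o(1),\quad k=1,2.$$

Since $v'G_0^{-1}w=-2/3$, the first diagonal entry of each of these blocks of $H$ is $\{4/9+o(1)\}\theta$. By (3.1), $\hat\Delta$ vanishes except at these $\ell$ positions, where it equals $\theta/9+O(u)$. Hence

$$\zeta_n=-\operatorname{tr}(\hat\Delta H)=-\{4/81+o(1)\}\ell\theta^2=-\{4+o(1)\}D_p^2.$$

By (2.3), $\kappa_1\le2D_p^2$ and $\kappa_2\ge0$. So (S.2) gives $\hat Q(x)\le-2D_p^2+o_P(D_p^2)$ under both classes. The SQDA chooses class 2 with probability tending to one whichever class $x$ comes from, and $R_{\rm SQDA}(X)\xrightarrow{P}1/2$. ∎
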